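\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{fullpage}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sphere}{\mathbb{S}^{d-1}}
\newcommand{\sK}{\mathcal{K}^d}
\newcommand{\gae}{\mathsf{g}}
\newcommand{\Gae}{\mathsf{G}}
\newcommand{\Linf}{\mathsf{L}^\infty}
\newcommand{\salg}{\mathfrak{F}}
\newcommand{\ssalg}{\mathfrak{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\one}{\boldsymbol{1}}
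\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Elicitable set-valued gauges and depth-trimmed regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A functional is elicitable if it is the unique minimiser of an
  expected score, so that its conditional version can be found by
  regression. Expectiles are known to be the only elicitable coherent
  risk measures. We show that the corresponding problem for
  depth-trimmed regions has a different answer. For bounded random
  vectors in dimension at least two, we find all affine equivariant
  compact convex regions which lie in the convex hull of the support
  and are elicited by a continuous score. Apart from the expectation,
  they form an infinite-dimensional family, parametrised by two numbers
  and a measure subject to explicit inequalities. Expectile regions are
  a one-parameter subfamily. This determines all gauge functions whose
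  set-valued extension to such random vectors is elicited by a
  continuous score, and yields new coherent risk measures which are
  jointly elicitable with their duals. Among the continuous regions of
  the above type we also find all those with convex level sets. If
  random vectors are replaced by random convex sets, expectiles are the
  only gauges that remain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{depth-trimmed region} describes the location and spread of a
random vector by a set. Examples are the half-space regions of
\citet{tuk75}, the zonoid regions of \citet{km97} and the expectile
regions studied by \citet{co21}; see \citet{zs00} for the axioms of
depth and \citet{lh23} for expectiles related to a cone. Many regions
are obtained by applying a scalar functional to all projections of the
random vector, see \citet{dyc04} and \citet{mt21}. \citet{fm25} carried
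this out for an arbitrary \emph{gauge function}, extended the
construction to random convex sets, and defined its conditional
version.

Conditional regions are natural targets in regression with several
responses. They are defined through the conditional law, which is hard
to estimate. For conditional means, quantiles and expectiles this
difficulty is bypassed, since they minimise an expected score.
Functionals with this property are called \emph{elicitable}. The score
also serves to compare forecasts, see \citet{gne11} and, for set-valued
functionals, \citet{ffhr21}. It is therefore natural to ask which
depth-trimmed regions are elicitable.

For real-valued functionals the situation is well understood. An
elicitable functional has convex level sets in the space of laws, and
this condition is essentially sufficient, see \citet{osb85} and
\citet{spwz14}. The work of \citet{web06}, \citet{bb15}, \citet{zie16}
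and \citet{dbbz16} shows that the expectiles of \citet{np87} are the
only elicitable coherent risk measures. Much less is known once the
functional has two or more components. Convex level sets are no longer
sufficient \citep{fk15}, see also \citet{jia26}, and a vector can be
elicitable although one of its components is not \citep{fz16}.

Expectile regions are elicitable, and the scalar theory suggests that
there are no others. In this paper we show that there are many others,
and we list them all. Let $d\geq2$. Suppose that a nonempty compact
convex set $\Gae(X)$ is assigned to the law of each bounded random
vector $X$ in $\R^d$, that the assignment is affine equivariant, and
that $\Gae(X)$ lies in the convex hull of the support of $X$. Our main
result, Theorem~\ref{thm:main}, says that $\Gae$ is elicited by a
continuous score if and only if either $\Gae(X)=\{\E X\}$ or it has the
following form. The projection of $\Gae(X)$ on each direction $w$ is the
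interval $[m-s,m+s]$ which minimises the expectation of
\begin{equation}
  \label{eq:Q}
  Q(m,s;x)=\theta(x-m)^2+cs^2+\int\big(|x-m|-ts\big)_+^2\,\nu(dt)
\end{equation}
at $x=\langle X,w\rangle$. Here $\theta,c>0$, and $\nu$ is a measure on
$(0,\infty)$. Proposition~\ref{prop:triple} gives the exact range of
these parameters. If $\Gae$ is assumed to be continuous, the answer
stays the same for locally bounded Borel scores, and also for
continuous scores tested only on laws with smooth densities.

Expectile regions correspond to $c=\theta$ and $\nu$ concentrated
at~$1$. However, every nonzero measure on $[1,\infty)$ with a finite
second moment occurs as $\nu$. The simplest new example is
\begin{equation}
  \label{eq:simple}
  Q(m,s;x)=(x-m)^2+\tfrac12s^2+\big(|x-m|-s\big)_+^2 .
\end{equation}
The right end-point of the optimal interval is then a coherent risk
measure. It is not elicitable, while the regions it generates are
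elicitable in every dimension.

The proof has three parts. A continuous score forces $\Gae$ to be
generated by a sublinear gauge, and this reduces the problem to
intervals on the line. Next, convexity of level sets is shown to imply
that the interval solves two estimating equations, like the
simultaneous estimators of location and scale of \citet{hub64}. This is
the central step. It gives a counterpart for regions of the theorem of
\citet{web06}, and requires no differentiability assumptions. Finally,
we average the score over the affine group and apply the first-order
argument known as Osband's principle \citep{osb85,fz16}. It links the
two equations and leads to \eqref{eq:Q}.

Section~\ref{sec:regions} contains the definitions and the reduction to
sublinear gauges. Continuous regions with convex level sets are
classified in Section~\ref{sec:cxls}, and the elicitable ones in
Section~\ref{sec:elicitable}. Section~\ref{sec:special} presents new
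examples and shows that zonoid regions, expected convex hulls and
norm-based regions are not elicitable. Conditional regions and random
sets are treated in Section~\ref{sec:conditional}.

\section{Depth-trimmed regions and scores}
\label{sec:regions}

\subsection{Regions and gauge functions}

We work on an atomless probability space $(\Omega,\salg,\P)$. All
random variables and vectors are bounded, unless stated otherwise, and
law-determined maps are also applied directly to laws. Such a map is
\emph{continuous} if it is continuous along uniformly bounded, almost
surely convergent sequences. Equivalently, it is continuous along weakly
convergent sequences of laws carried by a common compact set.

Let $\sK$ be the family of nonempty compact convex sets in $\R^d$ with
the Hausdorff metric, and let $h(K,w)=\max_{x\in K}\langle x,w\rangle$
be the support function. Convergence in $\sK$ amounts to pointwise
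convergence of support functions, and bounded subsets of $\sK$ are
relatively compact, see \citet[Section~1.8]{sch14}.

\begin{definition}
  \label{def:region}
  A \emph{region} is a map $\Gae:\Linf(\R^d)\to\sK$ which is
  \begin{enumerate}[(G1)]
  \item law-determined;
  \item affine equivariant: $\Gae(AX+b)=A\Gae(X)+b$ for all invertible
    matrices $A$ and $b\in\R^d$;
  \item internal: $\Gae(X)$ lies in the convex hull of the support of
    $X$.
  \end{enumerate}
\end{definition}

Following \citet{fm25}, a \emph{gauge} is a law-determined, monotone,
positively homogeneous and translation equivariant map
$\gae:\Linf(\R)\to\R$. Each gauge is $1$-Lipschitz in the uniform norm.
Its set-valued extension is the possibly empty set
\begin{equation}
  \label{eq:wulff}
  \Gae(X)=\bigcap_{w\in\Sphere}
  \big\{x\in\R^d:\langle x,w\rangle\leq\gae(\langle X,w\rangle)\big\}.
\end{equation}
A subadditive gauge is called \emph{sublinear}; these gauges are the
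law-determined coherent risk measures. In this case
\begin{equation}
  \label{eq:support}
  h(\Gae(X),w)=\gae(\langle X,w\rangle),\quad w\in\R^d.
\end{equation}
The next result adapts an argument of \citet[Lemma~4.1]{ghw13}.

\begin{proposition}
  \label{prop:gauge}
  Let $d\geq2$. The continuous regions are exactly the maps given by
  \eqref{eq:support} with a continuous sublinear gauge $\gae$.
\end{proposition}
\begin{proof}
  If $\Gae$ is a continuous region, then (G2) extends to singular
  matrices. Put $\gae(\xi)=h(\Gae(\xi e_1),e_1)$, where $e_1$ is the
  first basis vector. The choice $A=e_1w^\top$ gives
  \eqref{eq:support}. The map $\gae$ is law-determined, continuous,
  positively homogeneous and translation equivariant. It is
  subadditive by \eqref{eq:support} applied to
  $X=(\xi,\eta,0,\dots,0)$. By (G3), $\gae(\xi)\leq0$ if $\xi\leq0$,
  and together with subadditivity this gives monotonicity. The converse
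  is immediate.
\end{proof}

For a sublinear gauge, write the interval $[-\gae(-\xi),\gae(\xi)]$ as
$[m(\xi)-s(\xi),m(\xi)+s(\xi)]$. Its \emph{centre} and \emph{radius}
satisfy
\begin{equation}
  \label{eq:equiv}
  m(a\xi+b)=a\,m(\xi)+b,\qquad s(a\xi+b)=|a|\,s(\xi),\qquad a,b\in\R.
\end{equation}
Denote by $q_\xi$ the quantile function of $\xi$. The following facts
are well known; we include the short proof.

\begin{lemma}
  \label{lem:weights}
  Let $\gae$ be a continuous sublinear gauge. For each $\xi$ there is a
  nondecreasing probability density $\phi$ on $(0,1)$ such that
  \begin{equation}
    \label{eq:phi}
    \int_0^1q_\eta(u)\phi(u)\,du\leq\gae(\eta)
    \quad\text{for all $\eta$, with equality for $\eta=\xi$.}
  \end{equation}
  If $\gae$ is not the expectation, then $\gae(\eta)>\E\eta$ and
  $s(\eta)>0$ for all nonconstant $\eta$.
\end{lemma}
\begin{proof}
  By the Hahn--Banach theorem, $\gae$ dominates a linear functional
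  which agrees with it at $\xi$. By monotonicity, translation
  equivariance and continuity, this functional has the form
  $\eta\mapsto\E(\zeta\eta)$ with an integrable $\zeta\geq0$ and
  $\E\zeta=1$. Put $\phi=q_\zeta$. Each $\eta$ has a copy which is
  comonotone with $\zeta$, so \eqref{eq:phi} follows from the
  Hardy--Littlewood inequality $\E(\zeta\eta)\leq\int q_\zeta q_\eta$.
  We recall that it is an equality exactly for comonotone pairs, see
  \citet[Appendix~A.3]{fs04}. If $\gae(\xi)\neq\E\xi$, then $\phi$ is
  not constant, and so $\int q_\eta\phi>\E\eta$ for nonconstant $\eta$.
\end{proof}

\subsection{Scores}

\begin{definition}
  A \emph{score} is a Borel function $S:\sK\times\R^d\to\R$ which is
  bounded on bounded sets. It is \emph{consistent} for $\Gae$ at $X$ if
  $\Gae(X)$ minimises $K\mapsto\E S(K,X)$, and \emph{strictly
    consistent} if there is no other minimiser. The score
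  \emph{elicits} $\Gae$ if it is strictly consistent at every bounded
  $X$, and then $\Gae$ is \emph{elicitable}.
\end{definition}

This is exhaustive elicitability in the terminology of \citet{ffhr21}.
An elicitable region has \emph{convex level sets}: if two laws have the
same region, then so do all their mixtures.

\begin{lemma}
  \label{lem:continuous}
  A region elicited by a continuous score is continuous.
\end{lemma}
\begin{proof}
  Let $X_n\to X$ almost surely, with a uniform bound. By (G3), the
  sequence $\Gae(X_n)$ is relatively compact. Passing to the limit in
  $\E S(\Gae(X_n),X_n)\leq\E S(\Gae(X),X_n)$ shows that each of its
  limit points minimises $\E S(\cdot,X)$, and so equals $\Gae(X)$.
\end{proof}

\section{Regions with convex level sets}
\label{sec:cxls}

\subsection{Gauges defined by two equations}

We consider equations of the form
\begin{equation}
  \label{eq:system}
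  \E\,\alpha\Big(\frac{\xi-m}{s}\Big)
  =\E\,\beta\Big(\frac{\xi-m}{s}\Big)=0,\qquad m\in\R,\ s>0,
\end{equation}
where $\alpha$ is odd and $\beta$ is even. Two simple lemmas are used
repeatedly.

\begin{lemma}
  \label{lem:unique}
  Let $\psi:\R\to\R$ be convex and nondecreasing with $\psi(0)<0$.
  \begin{enumerate}[(i)]
  \item For each $\xi$ there is at most one pair $(m,s)$ with $s>0$
    such that $Z=(\xi-m)/s$ satisfies $\E\psi(Z)=\E\psi(-Z)=0$.
  \item If $Z$ has a density and $\E\psi(Z)=0$, then $\E[Z\psi'(Z)]>0$
    and $\E\psi'(Z)>0$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) After an affine change of $\xi$, possibly with a reflection, two
  solutions become $(0,1)$ and $(m,s)$ with $m\geq0$ and $s\geq1$. Then
  \[
    0=\E\psi\big((\xi-m)/s\big)\leq\E\psi(\xi/s)\leq(1-1/s)\psi(0),
  \]
  so $s=1$. With positive probability $\psi(\xi)\geq0>\psi(0)$. On this
  event $\psi(\xi-m)<\psi(\xi)$ unless $m=0$.

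  (ii) By convexity, $Z\psi'(Z)\geq\psi(Z)-\psi(0)$. This gives the
  first inequality, and the second follows since $\psi'\geq0$.
\end{proof}

By a test function we mean a smooth function with compact support.

\begin{lemma}
  \label{lem:span}
  Let $0<M\leq\infty$. Let $\alpha$ be odd and $\beta$ even, both
  continuous on $(-M,M)$, with $\beta(0)<0$ and $\alpha(z),\beta(z)>0$
  for some $z$. If a generalised function $u$ on $(-M,M)$ vanishes on
  all test functions $f\geq0$ with $\int\alpha f=\int\beta f=0$, then
  $u$ is a linear combination of $\alpha$ and $\beta$.
\end{lemma}
\begin{proof}
  The values of $(\alpha,\beta)$ at $0$, $z$ and $-z$ form a triangle
  with the origin in its interior. Hence
  $f\mapsto(\int\alpha f,\int\beta f)$ maps the nonnegative test
  functions onto $\R^2$. For each test function $g$ in the kernel of
  this map we can therefore find a test function $f\geq|g|$ in the
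  kernel. Then $u(g)=u(f+g)-u(f)=0$. Thus $u$ vanishes on the kernel.
\end{proof}

\begin{definition}
  \label{def:admissible}
  A pair of Lipschitz functions $\alpha,\beta:\R\to\R$ is
  \emph{admissible} if
  \begin{enumerate}[({A}1)]
  \item $\alpha$ is odd, and $\alpha'$ is bounded below by a positive
    constant;
  \item $\beta$ is even, convex and nonconstant, and $\beta(0)<0$;
  \item for each $Z$ with a density and $\E\alpha(Z)=\E\beta(Z)=0$
    there is a $\lambda>0$ such that $\psi=\beta+\lambda\alpha$ is
    convex and nondecreasing, and $\E[(Z-1)\psi'(Z)]=0$.
  \end{enumerate}
\end{definition}

\begin{theorem}
  \label{thm:construct}
  Let $(\alpha,\beta)$ be admissible. Then \eqref{eq:system} has a
  unique solution $(m,s)$ for each nonconstant $\xi$. With
  $(m,s)=(\xi,0)$ for constant $\xi$, the formula $\gae(\xi)=m+s$
  defines a continuous sublinear gauge with centre $m$ and radius $s$.
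  Its region has convex level sets in every dimension, and
  $|\gae(\xi)|\leq C\,\E|\xi|$ for a constant $C$.
\end{theorem}
\begin{proof}
  For each $s>0$, the first equation has a unique solution $m$. It lies
  between the essential bounds of $\xi$ and is continuous in $s$. With
  this $m$, the second expectation tends to $\beta(0)<0$ as
  $s\to\infty$, and to infinity as $s\to0$. Hence a solution exists. In
  particular, (A3) applies to some $Z$ and provides a convex
  nondecreasing $\psi=\beta+\lambda\alpha$. Uniqueness follows from
  Lemma~\ref{lem:unique}(i), and it implies \eqref{eq:equiv}.

  Since $\alpha$ and $\beta$ are Lipschitz, and $|\alpha|$ and $\beta$
  grow at least linearly, \eqref{eq:system} gives
  \begin{equation}
    \label{eq:bounds}
    |m|\leq C_1\E|\xi|,\qquad C_1^{-1}s\leq\E|\xi-m|\leq C_1s
  \end{equation}
  with a constant $C_1$. This proves the bound on $\gae$. Let
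  $\xi_n\to\xi$ almost surely with a uniform bound. The corresponding
  pairs $(m_n,s_n)$ are bounded. A limit point $(m,s)$ with $s>0$ solves
  \eqref{eq:system}, which has no solution for constant $\xi$. For a
  limit point with $s=0$, \eqref{eq:bounds} gives $\xi=m$. Thus $\gae$
  is continuous.

  Let $\xi=m+sZ$ have a density. Take $\psi$ from (A3) and put
  $\zeta=\psi'(Z)/\E\psi'(Z)$, which is possible by
  Lemma~\ref{lem:unique}(ii). Then $\zeta\geq0$ and
  $\E\zeta=\E(\zeta Z)=1$, so $\E(\zeta\xi)=\gae(\xi)$. Write any
  nonconstant $\eta$ as $m(\eta)+s(\eta)Y$. By convexity,
  \[
    \E[\psi'(Z)(Y-Z)]\leq\E\psi(Y)-\E\psi(Z)=0.
  \]
  Hence $\E(\zeta Y)\leq1$, that is, $\E(\zeta\eta)\leq\gae(\eta)$.
  Therefore $\gae$ agrees with the supremum of all these functionals
  $\E(\zeta\,\cdot)$ on random variables with a density. Such variables
  are dense in $\Linf(\R)$, so the two maps agree everywhere. Thus
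  $\gae$ is sublinear and monotone.

  Finally, two laws have the same region if and only if their
  projections on each direction have the same centre and radius. Both
  \eqref{eq:system} and the condition $\xi=m$ are preserved by
  mixtures, so the level sets are convex.
\end{proof}

\subsection{Necessity of the equations}

In this subsection $\gae$ is a continuous sublinear gauge, different
from the expectation, whose region in some dimension has convex level
sets. Call $Z$, or its law, \emph{standard} if $m(Z)=0$ and $s(Z)=1$.
If $Z$ is standard, then so is $-Z$. By considering random vectors on a
line, we see that mixtures of standard laws are standard.

A symmetric standard law is \emph{wide} if it has a density which is
positive on an interval $(-N,N)$ and vanishes outside it. There are wide
laws with arbitrarily large $N$. Indeed, mix the uniform law on $[-1,1]$
with a small multiple of the uniform law on a long symmetric interval.
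By continuity, the radius is less than $2$, and we divide by it.

\begin{lemma}
  \label{lem:local}
  For all sufficiently large $M$ there is a convex nondecreasing
  $\psi:\R\to\R$ such that $\psi(0)<0$ and $\E\psi(Z)=0$ for all
  standard $Z$ with $|Z|\leq M$.
\end{lemma}
\begin{proof}
  Let $\mu_1$ be a wide law with $N>M$. Let $\mu_2,\mu_3,\dots$ be
  weakly dense among the standard laws on $[-M,M]$. By convexity and
  continuity, $\mu=\sum_n2^{-n}\mu_n$ is standard, and so is
  $\mu+t(\mu_n-\mu)$ for $|t|\leq2^{-n}$. Let $F$ and $F_n$ be the
  distribution functions of $\mu$ and $\mu_n$.

  Take $\phi$ from \eqref{eq:phi} for a random variable with law $\mu$.
  It is not constant, since $\gae(\mu)$ exceeds the mean of $\mu$. Put
  $\Phi(u)=\int_0^u\phi$. For a law on $[-N,N]$ with distribution
  function $H$, the left-hand side of \eqref{eq:phi} equals
  $N-\int_{-N}^N\Phi(H(x))\,dx$. Since $\gae=1$ on standard laws, the
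  function
  \[
    t\mapsto\int_{-N}^N\Phi\big(F(x)+t(F_n(x)-F(x))\big)\,dx,
    \qquad |t|\leq2^{-n},
  \]
  is minimal at $t=0$. As $F$ is strictly increasing on $[-N,N]$, the
  convex function $\Phi$ is differentiable at $F(x)$ for almost all $x$.
  The difference quotients of the integrand are monotone in $t$, and so
  are bounded by their values at $\pm2^{-n}$. Differentiating, we obtain
  \begin{equation}
    \label{eq:variation}
    \int_{-N}^N\phi(F(x))\big(F_n(x)-F(x)\big)\,dx=0,\qquad n\geq1,
  \end{equation}
  where the integrand is bounded.

  Let $\psi$ be the primitive of $\phi\circ F$ on $(-N,N)$ with
  $\int\psi\,d\mu_2=0$. It is convex and nondecreasing. It is not
  affine, because $\mu$ has no atoms at $\pm N$ and $\phi$ is not
  constant. Subtract \eqref{eq:variation} for the index $2$ from that
  for $n$ and integrate by parts. This gives $\int\psi\,d\mu_n=0$ for
  all $n\geq1$. For $n=1$, the strict Jensen inequality yields
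  $\psi(0)<0$. By density, $\psi$ integrates to zero against all
  standard laws on $[-M,M]$. It remains to restrict $\psi$ to $[-M,M]$
  and continue it along its tangents.
\end{proof}

\begin{theorem}
  \label{thm:cxls}
  Let $\gae$ be a continuous sublinear gauge other than the
  expectation. Its region has convex level sets if and only if $\gae$
  is generated by an admissible pair $(\alpha,\beta)$ as in
  Theorem~\ref{thm:construct}. The functions $\alpha$ and $\beta$ are
  unique up to positive factors.
\end{theorem}
\begin{proof}
  Sufficiency is Theorem~\ref{thm:construct}. Uniqueness follows from
  Lemma~\ref{lem:span} and parity. We prove necessity in three steps.

  \emph{Step 1: the equations.} Fix a wide law $\mu_0$. Take a large $M$
  such that $\mu_0$ has its support in $(-M,M)$, and take $\psi$ from
  Lemma~\ref{lem:local}. We claim that a law $\mu$ with compact support
  in $(-M,M)$ is standard if and only if
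  \begin{equation}
    \label{eq:pm}
    \int\psi(z)\,\mu(dz)=\int\psi(-z)\,\mu(dz)=0.
  \end{equation}
  Only the sufficiency needs proof. All laws $\mu_t=(1-t)\mu_0+t\mu$
  satisfy \eqref{eq:pm}. The set of $t\in[0,1]$ for which $\mu_t$ is
  standard is closed and contains $0$. For $t$ near this set, the centre
  and radius of $\mu_t$ are near $(0,1)$. The standardised version of
  $\mu_t$ is then carried by $[-M,M]$, so it also satisfies
  \eqref{eq:pm}. By Lemma~\ref{lem:unique}(i), $\mu_t$ is standard. The
  set is thus open, and the claim follows.

  Let $\alpha_M$ and $\beta_M$ be the odd and even parts of $\psi$. As
  $\beta_M(0)<0$ and $\int\beta_M\,d\mu_0=0$, we have $\beta_M(z)>0$ for
  some $z\in(0,M)$. At each such point $\alpha_M(z)>0$, since
  $\psi(-z)<0$. If $M'>M$, Lemma~\ref{lem:span} and parity show that
  $\alpha_{M'}$ and $\beta_{M'}$ are positive multiples of $\alpha_M$
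  and $\beta_M$ on $(-M,M)$. After rescaling, these functions define
  locally Lipschitz $\alpha$ and $\beta$ on $\R$. Here $\alpha$ is odd
  and nondecreasing, $\beta$ satisfies (A2), and $Z$ is standard if and
  only if $\E\alpha(Z)=\E\beta(Z)=0$. Let $V$ be the linear span of
  $\alpha$ and $\beta$.

  \emph{Step 2: condition} (A3). Let $Z$ be standard with a density, and
  consider the linear map
  \[
    J_Z\chi=\big(\E\chi'(Z),\,\E[Z\chi'(Z)]\big),\qquad\chi\in V.
  \]
  For large $M$, take the element of $V$ which agrees with the above
  $\psi$ on $(-M,M)$. By Lemma~\ref{lem:unique}(ii), its image has the
  signs $(+,+)$, and the image of its reflection has the signs $(-,+)$.
  Hence $J_Z$ is invertible. Put $\psi_Z=J_Z^{-1}(1,1)$.

  For a bounded $Y$, the centre and radius of $Z+\varepsilon Y$ satisfy
  $(m_\varepsilon,s_\varepsilon)=(0,1)+O(\varepsilon)$. Since $\psi_Z$
  is locally Lipschitz and almost surely differentiable at $Z$,
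  dominated convergence gives
  \[
    0=\E\,\psi_Z\Big(\frac{Z+\varepsilon Y-m_\varepsilon}
    {s_\varepsilon}\Big)
    =\varepsilon\,\E[\psi_Z'(Z)Y]-m_\varepsilon-(s_\varepsilon-1)
    +o(\varepsilon).
  \]
  Thus
  $\gae(Z+\varepsilon Y)=1+\varepsilon\E[\psi_Z'(Z)Y]+o(\varepsilon)$.
  Monotonicity of $\gae$ implies $\psi_Z'(Z)\geq0$, and sublinearity
  implies $\E[\psi_Z'(Z)Y]\leq\gae(Y)$. If $Y$ has the law of $Z$, the
  right-hand side equals $1=\E[\psi_Z'(Z)Z]$. Hence $Z$ and
  $\psi_Z'(Z)$ are comonotone. Therefore $\psi_Z$ is convex and
  nondecreasing on each interval where the density of $Z$ is positive.

  Now mix the law of $Z$ with a wide law, whose weight tends to zero.
  Since $J_Z$ is affine in the law, the corresponding elements of $V$
  converge to $\psi_Z$. As $N$ is arbitrarily large, $\psi_Z$ is convex
  and nondecreasing on $\R$. It is not linear, since otherwise
  $\E Z=1=\gae(Z)$, contrary to Lemma~\ref{lem:weights}. So its even
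  part is a positive multiple of $\beta$. As $\beta$ is not monotone,
  its odd part is a positive multiple of $\alpha$. This proves (A3).

  \emph{Step 3: growth.} Let $\Lambda$ be the set of $\lambda>0$ for
  which $\beta+\lambda\alpha$ is convex and nondecreasing. Suppose that
  $\Lambda$ consists of a single point $\lambda$, and put
  $\psi=\beta+\lambda\alpha$. By (A3) and Lemma~\ref{lem:span},
  \[
    (z-1)\psi'(z)=p\,\psi(z)+q\,\psi(-z)\quad\text{almost everywhere}
  \]
  for some constants $p$ and $q$. Let $0\leq l<r\leq\infty$ be the
  slopes of $\psi$ at $-\infty$ and $\infty$. Divide by $z$ and let
  $z\to-\infty$. If $r=\infty$, this gives $q=0$. If $r<\infty$, the
  limits at both ends give $(p-1)l=qr$ and $(p-1)r=ql$, and again
  $q=0$. Thus $\psi(z)=\psi(0)(1-z)^p$ for $z<1$, and $\psi$ is a
  multiple of $(z-1)^p$ for $z>1$. Convexity on the left forces
  $p\leq1$, and $r>0$ forces $p\geq1$. So $\psi$ is Lipschitz and
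  $l=-\psi(0)>0$. But then $\psi(z)+\varepsilon\psi(-z)$ is convex and
  nondecreasing for small $\varepsilon>0$, which gives another point of
  $\Lambda$.

  Hence $\Lambda$ contains two points $\lambda<\lambda'$. Both
  corresponding functions are Lipschitz on $(-\infty,0]$. So are
  $\alpha$ and $\beta$, and by parity they are Lipschitz on $\R$. The
  slope of $\alpha$ at $\pm\infty$ is positive, as $\lambda\alpha$ is
  the odd part of a nonconstant convex nondecreasing function.
  Consequently, $\beta+\lambda'\alpha$ has a positive slope at
  $-\infty$. This slope is a lower bound for the derivative of its odd
  part $\lambda'\alpha$, which proves (A1).
\end{proof}

\section{Elicitable regions}
\label{sec:elicitable}

\subsection{Admissible scores}

By a \emph{triple} $(\theta,c,\nu)$ we mean two positive numbers and a
nonzero measure $\nu$ on $(0,\infty)$ which has a finite first moment
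and whose support has a smallest point $t_0>0$. The function $Q$ from
\eqref{eq:Q} is then continuous, and it is strictly convex in
$(m,s)\in\R\times[0,\infty)$. For $s>0$ and $z=(x-m)/s$, its
derivatives in $m$ and $s$ are $-2s\alpha(z)$ and $-2s\beta(z)$, where
\begin{equation}
  \label{eq:pair}
  \alpha(z)=\theta z+\sign(z)\int(|z|-t)_+\,\nu(dt),\qquad
  \beta(z)=-c+\int t\,(|z|-t)_+\,\nu(dt).
\end{equation}
These functions are Lipschitz and satisfy (A1) and (A2). The triple is
called \emph{admissible} if they also satisfy (A3). In this case
Theorem~\ref{thm:construct} provides a continuous sublinear gauge
$\gae_{\theta,c,\nu}$. Its centre and radius at $\xi$ form the unique
minimiser of $\E Q(m,s;\xi)$.

Admissibility can be checked pointwise. Put
\[
  \lambda_0=\frac{\int t\,\nu(dt)}{\theta+\nu((0,\infty))}
\]
and
\[
  D_\lambda(z)=c-\lambda\theta
  +\int\Big[(t+\lambda)(t-1)\one_{z>t}
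  +(t-\lambda)(t+1)\one_{z<-t}\Big]\nu(dt).
\]

\begin{proposition}
  \label{prop:triple}
  A triple is admissible if and only if $\lambda_0\leq t_0$ and there
  are linear combinations $\chi_0,\chi_1$ of the functions
  \eqref{eq:pair} such that $D_{\lambda_0}\geq\chi_0$ and
  $D_{t_0}\leq\chi_1$ almost everywhere. In particular, it is
  admissible if
  \begin{equation}
    \label{eq:sufficient}
    t_0\geq1\quad\text{and}\quad
    \theta\lambda_0\leq c\leq\theta-\int(t^2-1)\,\nu(dt).
  \end{equation}
\end{proposition}
\begin{proof}
  The function $\psi_\lambda=\beta+\lambda\alpha$ equals
  \[
    \psi_\lambda(z)=-c+\lambda\theta z
    +\int\big[(t+\lambda)(z-t)_++(t-\lambda)(-z-t)_+\big]\nu(dt).
  \]
  For $\lambda>0$ it is convex and nondecreasing exactly when
  $\lambda_0\leq\lambda\leq t_0$. Moreover,
  $D_\lambda(z)=(z-1)\psi_\lambda'(z)-\psi_\lambda(z)$ almost
  everywhere. So (A3) requires that, for each $Z$ appearing there, the
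  affine function $\lambda\mapsto\E D_\lambda(Z)$ has a zero in
  $[\lambda_0,t_0]$. If $\lambda$ is such a zero, then
  $\E D_{-\lambda}(Z)>0$ by Lemma~\ref{lem:unique}(ii) applied to $-Z$,
  so this affine function decreases. Hence (A3) means that
  $\lambda_0\leq t_0$ and
  \[
    \E D_{\lambda_0}(Z)\geq0\geq\E D_{t_0}(Z)
  \]
  for all these $Z$. The pointwise inequalities clearly imply this.

  Conversely, assume (A3). The vectors
  $\int(\alpha,\beta,D_{\lambda_0})f$ for test functions $f\geq0$ form
  a convex cone which misses $(0,0,-1)$. By separation,
  $a\alpha+b\beta+eD_{\lambda_0}\geq0$ almost everywhere for some
  $(a,b,e)\neq0$ with $e\geq0$. No nonzero combination of $\alpha$ and
  $\beta$ is nonnegative, so $e>0$. This gives $\chi_0$, and $\chi_1$ is
  found in the same way.

  Under \eqref{eq:sufficient} we have $\lambda_0\leq1\leq t_0$ and
  $D_{\lambda_0}\geq0\geq D_1$. The required zero then exists in
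  $[\lambda_0,1]$.
\end{proof}

\subsection{The classification}

For a sublinear gauge, we say that a function $S_1(m,s;x)$
\emph{elicits its interval} if it is Borel and locally bounded on
$\R\times(0,\infty)\times\R$, and $(m(\xi),s(\xi))$ is the unique
minimiser of $\E S_1(m,s;\xi)$ for each nonconstant $\xi$.

\begin{lemma}
  \label{lem:osband}
  Let $\gae$ be a continuous sublinear gauge other than the
  expectation. If some $S_1$ elicits its interval, then
  $\gae=\gae_{\theta,c,\nu}$ for an admissible triple.
\end{lemma}
\begin{proof}
  The level sets are convex, so Theorem~\ref{thm:cxls} provides an
  admissible pair $(\alpha,\beta)$. Take a nonzero test function
  $\rho\geq0$ on $\R\times(0,\infty)$ and put
  \[
    T(m,s;x)=\iint S_1(u+vm,vs;u+vx)\,\rho(u,v)\,du\,dv.
  \]
  By \eqref{eq:equiv}, $T$ also elicits the interval. A change of
  variables gives $T(m,s;x)=s^{-1}R(m,s,(x-m)/s)$, where
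  \[
    R(m,s,z)=\iint S_1(u,v;u+vz)\,\rho(u-vm/s,\,v/s)\,du\,dv
  \]
  is smooth in $(m,s)$, with all derivatives locally bounded in
  $(m,s,z)$. For a test function $f$,
  \[
    \int T(m,s;x)f(x)\,dx=\int R(m,s,z)f(m+sz)\,dz.
  \]
  Thus $T(m,s;\cdot)$, viewed as a generalised function, depends
  smoothly on $(m,s)$.

  If $f$ is a probability density with centre $m$ and radius $s$, both
  first derivatives of the last integral vanish at $(m,s)$. By
  Lemma~\ref{lem:span}, with $z=(x-m)/s$,
  \begin{equation}
    \label{eq:first}
    \partial_mT=-a_1\alpha(z)-a_2\beta(z),\qquad
    \partial_sT=-b_1\alpha(z)-b_2\beta(z).
  \end{equation}
  The four coefficients are smooth functions of $(m,s)$, as is seen by
  pairing with test functions of $z$ which are dual to $\alpha$ and
  $\beta$.

  Let $Z$ be symmetric and standard with a smooth density. Then
  \[
    \partial_s\E T(0,s;Z)=-b_2(0,s)\,\E\beta(Z/s).
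  \]
  As the minimiser is unique, $b_2(0,s_0)\neq0$ for some $s_0$.
  Replacing $T$ by $T(s_0m,s_0s;s_0x)$, we may assume that $s_0=1$. From
  now on all coefficients and their derivatives are taken at $(0,1)$.
  By symmetry, the second derivatives of $\E T(m,s;Z)$ in $m$ and in $s$
  at this point are $a_1\E\alpha'(Z)$ and $b_2\E[Z\beta'(Z)]$. Both are
  nonnegative, so $a_1\geq0$ and $b_2>0$.

  The equality of the mixed derivatives in \eqref{eq:first} shows that
  \[
    z(a_1\alpha'+a_2\beta')-(b_1\alpha'+b_2\beta')
  \]
  is a linear combination of $\alpha$ and $\beta$. Its odd part gives
  $a_1z\alpha'-b_2\beta'=k\alpha$ for a constant $k$. By (A1) and (A3),
  $\alpha'$ has a finite positive limit at infinity, while $\beta'$ is
  bounded. Dividing by $z$ and letting $z\to\infty$, we get $k=a_1$.
  Thus $b_2\beta'=a_1(z\alpha'-\alpha)$, and $a_1>0$ since $\beta$ is
  not constant. After rescaling $\alpha$,
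  \begin{equation}
    \label{eq:ode}
    \beta''=z\,\alpha''
  \end{equation}
  as measures; recall that $\alpha$ is a difference of convex functions.

  Let $\nu$ be the restriction of $\alpha''$ to $(0,\infty)$. By
  \eqref{eq:ode} and (A2), it is nonnegative and nonzero, and its first
  moment is finite as $\beta$ is Lipschitz. The measure $\alpha''$ is
  odd, so it has no atom at $0$. By (A3), $(z+\lambda)\alpha''\geq0$ for
  some $\lambda>0$. Hence $\alpha''$ vanishes on $(-\lambda,\lambda)$.
  We obtain \eqref{eq:pair} with $\theta=\alpha'(0)$ and $c=-\beta(0)$.
\end{proof}

The next lemma will show that the classification is not an artefact of
testing the score on degenerate laws.

\begin{lemma}
  \label{lem:densities}
  Let $\Gae$ be the region in $\R^d$ of a continuous sublinear gauge
  $\gae$ other than the expectation. Assume that a continuous score $S$
  is strictly consistent for $\Gae$ at all laws with a smooth compactly
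  supported density. Then some $S_1$ elicits the interval of $\gae$.
\end{lemma}
\begin{proof}
  By approximation, $S$ is consistent at all laws with compact support.
  Suppose that $K'$ minimises the expected score under $\mu$. Put
  $K=\Gae(\mu)$ and $K_t=\Gae((1-t)\mu+t\delta_x)$. As $K_t$ is optimal
  for the mixture and $K'$ is optimal for $\mu$, we have
  $S(K_t,x)\leq S(K',x)$. Letting $t\downarrow0$ gives
  $S(K,\cdot)\leq S(K',\cdot)$. If $K'=\Gae(\mu')$ for some $\mu'$, then
  $K$ is optimal for $\mu'$, and by symmetry
  \begin{equation}
    \label{eq:same}
    S(K,\cdot)=S(K',\cdot).
  \end{equation}

  For compact intervals, write $I\sim I'$ if $S(fI,\cdot)=S(fI',\cdot)$
  for all injective affine maps $f:\R\to\R^d$. This equivalence relation
  is closed and invariant under invertible affine maps of $\R$. Suppose
  that $I\sim I'$ and $I\neq I'$. If $I'=I+\tau$, then
  $I/n\sim I/n+\tau$ for all $n$, so $\{0\}\sim\{\tau\}$. If $I'$ is
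  shorter than $I$, iteration of an affine map taking $I$ to $I'$ shows
  that $I$ is equivalent to a singleton. Then
  $\{p\}\sim[-1,1]\sim\{-p\}$ for some $p$. Thus either all singletons
  are equivalent or $[-1,1]\sim\{0\}$. In both cases $\{0\}$ is optimal
  for every law $(\delta_x+\delta_{-x})/2$, and so for every symmetric
  law. For a symmetric law with a smooth density the region is not
  $\{0\}$, by Lemma~\ref{lem:weights}. This contradicts strict
  consistency. Hence $I\sim I'$ implies $I=I'$.

  Take a dense sequence of injective affine maps $f_n$ and put
  \[
    S_1(m,s;x)=\sum_nc_n\,S\big(f_n[m-s,m+s],f_nx\big),
  \]
  with $c_n>0$ so small that the series converges locally uniformly. The
  interval of $\xi$ minimises the expectation of each term. Any other
  minimiser of the sum does the same, and it is the interval of some
  random variable. By \eqref{eq:same} and continuity, the two intervals
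  are equivalent, and so they coincide.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Let $d\geq2$, and let $\Gae$ be a region in the sense of
  Definition~\ref{def:region}. The following are equivalent.
  \begin{enumerate}[(i)]
  \item $\Gae$ is elicited by a continuous score.
  \item $\Gae$ is continuous and elicitable.
  \item $\Gae$ is continuous, and some continuous score is strictly
    consistent for $\Gae$ at all laws with a smooth compactly supported
    density.
  \item $\Gae$ is given by \eqref{eq:support}, where $\gae$ is the
    expectation or $\gae=\gae_{\theta,c,\nu}$ for an admissible triple.
  \end{enumerate}
  Every admissible triple occurs, and it is determined by $\Gae$ up to a
  common positive factor.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:continuous}, (i) implies (ii) and (iii). Under (ii)
  or (iii), Proposition~\ref{prop:gauge} provides a continuous sublinear
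  gauge $\gae$. Assume that it is not the expectation. Then its interval
  is elicitable: under (ii) we restrict the score to segments and points
  on a line, and under (iii) we use Lemma~\ref{lem:densities}. Now (iv)
  follows from Lemma~\ref{lem:osband}.

  Assume (iv). Take $Q$ from \eqref{eq:Q}, or $Q=(x-m)^2+s^2$ for the
  expectation, and put
  \begin{equation}
    \label{eq:score}
    S(K,x)=\int_{\Sphere}Q\Big(\frac{h(K,w)-h(K,-w)}2,
    \frac{h(K,w)+h(K,-w)}2;\langle x,w\rangle\Big)dw.
  \end{equation}
  This score is continuous. For each $w$, the expected integrand is
  minimal exactly when $K$ and $\Gae(X)$ have the same projection on
  $w$. Since support functions are continuous, $\Gae(X)$ is the only
  minimiser. This gives (i).

  Finally, $\alpha$ and $\beta$ are unique up to positive factors by
  Theorem~\ref{thm:cxls}, and \eqref{eq:ode} forces these factors to be
  equal.
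\end{proof}

The next statement covers all gauges, with no sublinearity or continuity
assumed. Since \eqref{eq:wulff} can be empty, we add $\emptyset$ to
$\sK$ as an isolated point.

\begin{corollary}
  \label{cor:gauges}
  Let $d\geq2$. The set-valued extension \eqref{eq:wulff} of a gauge
  $\gae$ is elicited by a continuous score if and only if $\gae$ is the
  expectation or $\gae=\gae_{\theta,c,\nu}$ for an admissible triple.
\end{corollary}
\begin{proof}
  The extension satisfies (G1)--(G3). If a continuous score elicits it,
  the proof of Lemma~\ref{lem:continuous} shows that it is continuous.
  As $\Gae(0)=\{0\}$, the set $\Gae(tX)=t\Gae(X)$ is nonempty for small
  $t>0$. So $\Gae$ is a region, and Theorem~\ref{thm:main} applies. The
  gauge found there is the given one, because \eqref{eq:wulff} yields
  $\Gae(\xi e_1)=[-\gae(-\xi),\gae(\xi)]e_1$. The converse is part of
  the theorem.
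\end{proof}

\begin{remark}
  Neither $d\geq2$ nor (G3) can be dropped from Theorem~\ref{thm:main}.
  On the line, the singleton which minimises $\E(\xi-m)^4$ is a region
  elicited by $(x-m)^4+s^2$. In any dimension, the covariance ellipsoid
  centred at the mean violates (G3) and is elicited by \eqref{eq:score}
  with $Q=(x-m)^2+(x^2-m^2-s^2)^2$. The theorem says nothing about
  discontinuous regions elicited by discontinuous scores.
\end{remark}

\section{Special cases of gauges}
\label{sec:special}

\subsection{Expectiles and new gauges}

\begin{example}[One atom]
  \label{ex:atom}
  Let $\theta=1$ and $\nu=b\delta_1$ with $b>0$. The interval
  $I=[m-s,m+s]$ minimises
  \[
    \E(\xi-m)^2+cs^2+b\,\E\operatorname{dist}(\xi,I)^2 .
  \]
  By \eqref{eq:sufficient}, the triple is admissible if
  $b/(1+b)\leq c\leq1$. For $c=1$ we have
  $(\alpha+\beta)(z)=z-1+2b(z-1)_+$, so the gauge is the expectile at
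  the level $\tau$ with $\tau/(1-\tau)=1+2b$. All levels in $(1/2,1)$
  arise in this way. By uniqueness of the triple, the gauges with $c<1$
  are not expectiles. The score \eqref{eq:simple} corresponds to $b=1$
  and $c=1/2$.
\end{example}

\begin{example}[General measures]
  Let $\nu$ be any nonzero measure on $[1,\infty)$ with a finite second
  moment. Condition \eqref{eq:sufficient} holds for $c=\int t\,\nu(dt)$
  and all $\theta\geq\int(t^2+t-1)\,\nu(dt)$. So the family in
  Theorem~\ref{thm:main} is infinite-dimensional. It cannot be obtained
  from expectiles by relabelling $(m,s)$ as $(m,rs)$, since this only
  dilates $\nu$ and rescales $c$.

  If $X$ is symmetric, then $m=0$ for all projections and $s$ is an
  Orlicz norm. The region is then an Orlicz centroid body, as introduced
  for uniform laws by \citet{lyz10}.
\end{example}

For each admissible triple, $\gae=\gae_{\theta,c,\nu}$ is a coherent
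risk measure, and the pair $(\gae(\xi),\gae(-\xi))$ is elicited by $Q$.
In other words, forecasts of the risks of a long and a short position
can be scored together. By \citet{dbbz16}, neither can be scored alone
unless $\gae$ is an expectile.

\subsection{Quantiles and average quantiles}

Quantiles at levels in $(0,1)$ are not sublinear. By
Corollary~\ref{cor:gauges}, no continuous score elicits a half-space
depth-trimmed region for $d\geq2$.

Let $\gae(\xi)=\int_0^1q_\xi\phi$ with a nonconstant nondecreasing
probability density $\phi$. These gauges generate the zonoid regions,
the expected convex hulls of samples \citep{cas07} and the weighted-mean
regions of \citet{dm11}. None of them has convex level sets, as can be
seen directly. Choose $u\in(0,1)$ such that the primitive $\Phi$ of
$\phi$ is not affine in any neighbourhood of $u$. Suppose that two laws
with distribution functions $F$ and $H$ are standard, together with their
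mixtures. As in the proof of Lemma~\ref{lem:local}, $\gae$ is expressed
by an integral of $\Phi$, and so $\Phi$ is affine between $F(x)$ and
$H(x)$ for almost all $x$. Hence the two laws have the same
$u$-quantile, provided that both quantiles are unique. Convex level sets
would thus give $q_\xi(u)=m(\xi)+z_0s(\xi)$, with a fixed $z_0$,
whenever this quantile is unique. For Bernoulli laws the left-hand side
jumps, while the right-hand side is continuous.

\subsection{Norm-based gauges}

Let $\gae(\xi)=\E\xi+a\big(\E(\xi-\E\xi)_+^p\big)^{1/p}$ with
$a\in(0,1]$ and $p\geq1$. If $p>1$, then $\gae(\one_A)/\P(A)\to\infty$
as $\P(A)\to0$. By Theorems~\ref{thm:construct} and~\ref{thm:cxls}, the
region does not have convex level sets.

If $p=1$, the centre and radius solve \eqref{eq:system} with
$\alpha(z)=z$ and $\beta(z)=a|z|/2-1$, so the level sets are convex.
Still, the region is not elicitable. Indeed, if the centre of a gauge
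generated by an admissible pair is the mean, then $\alpha$ is linear by
Lemma~\ref{lem:span}, which is incompatible with \eqref{eq:pair}. Thus
the class in Theorem~\ref{thm:cxls} is strictly larger than the family
of gauges $\gae_{\theta,c,\nu}$.

\section{Conditional regions and random sets}
\label{sec:conditional}

Let $\ssalg$ be a sub-$\sigma$-algebra of $\salg$. The conditional gauge
$\gae(\xi|\ssalg)$ is the value of $\gae$ at the conditional law of
$\xi$. \citet{fm25} define $\Gae(X|\ssalg)$ as the largest
$\ssalg$-measurable random closed convex set $\bY$ such that
$h(\bY,W)\leq\gae(\langle X,W\rangle|\ssalg)$ almost surely for each
bounded $\ssalg$-measurable $W$. For the gauges found above, this set
solves a regression problem.

\begin{proposition}
  Let $\gae=\gae_{\theta,c,\nu}$ for an admissible triple, and let $S$
  be given by \eqref{eq:score}. For each bounded $X$, the set
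  $\Gae(X|\ssalg)$ is the almost surely unique minimiser of
  $\E S(\bY,X)$ over all $\ssalg$-measurable random elements $\bY$ of
  $\sK$.
\end{proposition}
\begin{proof}
  Let $\bY_0$ be the region of the conditional law of $X$ given
  $\ssalg$. It is $\ssalg$-measurable, since $\Gae$ is continuous. By
  \eqref{eq:support}, it satisfies the defining inequalities with
  equality. Testing on a countable dense set of directions shows that
  every other set satisfying them lies in $\bY_0$. Thus
  $\bY_0=\Gae(X|\ssalg)$. As $S\geq0$, it remains to condition on
  $\ssalg$ and use strict consistency.
\end{proof}

For a bounded random element $\bX$ of $\sK$, the set $\Gae(\bX)$ is
defined by \eqref{eq:wulff} with $h(\bX,w)$ in place of
$\langle X,w\rangle$, and a score is a function on pairs of sets. The
two end-points of a projection of $\bX$ can now be varied separately,
and the new gauges disappear. The proof uses the scalar theorem of
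\citet{web06} and \citet{dbbz16}: a continuous sublinear gauge whose
level sets $\{\mu:\gae(\mu)=r\}$ are convex is an expectile at a level
in $[1/2,1)$.

\begin{proposition}
  Let $d\geq2$. The extension of a gauge $\gae$ to bounded random
  compact convex sets is elicited by a continuous score if and only if
  $\gae$ is an expectile at a level $\tau\in[1/2,1)$.
\end{proposition}
\begin{proof}
  Assume that such a score exists. Corollary~\ref{cor:gauges}, applied
  to singletons, shows that $\gae$ is continuous and sublinear. If
  $\xi\geq-N$, then $\Gae([-N,\xi]e_1)=[-N,\gae(\xi)]e_1$. Hence $\gae$
  itself has convex level sets, and so it is an expectile.

  Conversely, such an expectile is monotone and sublinear, so
  $h(\Gae(\bX),w)=\gae(h(\bX,w))$. It is the unique minimiser of the
  asymmetric quadratic loss. Therefore $\Gae$ is elicited by
  \[
    S(K,L)=\int_{\Sphere}\big|\tau-\one_{h(L,w)\leq h(K,w)}\big|
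    \big(h(L,w)-h(K,w)\big)^2dw.\qedhere
  \]
\end{proof}

\end{document}
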